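\documentclass[11pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\begin{center}
{\Large\bf Forgetting in finite interacting tempering,\\[0.2em] one coordinate at a time}

\vspace{1.2em}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\vspace{1em}

\begin{abstract}
Interacting tempering is an adaptive Markov chain Monte Carlo method in which each of several processes takes proposals from the past of a process at a higher temperature. Barta proved that, for a broad class of targets on finite spaces of dimension $n$, it forgets its starting distribution within order $n\log n$ steps. That proof builds a coupling of two runs by induction over the temperatures. We give a short proof of the same theorem, with the same assumptions and constants, which needs neither this coupling nor the induction. We change the starting state one coordinate at a time. Each change is felt only through the burn-in of a single ordinary Markov chain, and the triangle inequality adds up the effects.
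\end{abstract}

\section{Introduction}
\label{sec:Intro}

Markov chain Monte Carlo (MCMC) samplers that make only local moves can take very long to travel between the modes of a target distribution $\pi$. Tempering methods therefore also simulate flatter versions of $\pi$, for which such travel is easier. In the equi-energy sampler \cite{KZW}, and in its simplification known as \emph{interacting tempering} \cite{FMP}, there is one process, or coordinate, for each temperature. From time to time a coordinate proposes to jump to a state visited earlier by its hotter neighbor. This use of the past destroys the Markov property. For limit theorems, see \cite{DD,FMP}, and for quantitative bounds, see \cite{AW,PS}.

Barta \cite[Theorem 1]{Barta} showed that a version of interacting tempering with $n+1$ temperatures forgets its starting distribution in order $n\log n$ steps, where $n$ is the dimension of the finite state space. The hypotheses are that the uniform distribution is easy to simulate, and that the likelihood ratios of $\pi$ are at most exponential in $n$. The proof in \cite{Barta}, which is the only one we know of, compares two runs whose starting states may differ in every coordinate. The runs then draw their proposals from different histories, and most of the work goes into making these histories agree. A coupling is defined by induction over the coordinates, with separate rules according to whether all hotter coordinates have met. A second induction shows that agreement persists, which is needed to see that the construction is a coupling at all. Finally, the conditional probabilities of meeting are bounded and multiplied.

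In this note we avoid that work by comparing starting states that differ in \emph{one} coordinate. The hotter coordinates do not notice the change, so there are no histories to reconcile. The colder ones notice it only through the state in which the changed coordinate ends its burn-in. What remains is to compare two rows of one stochastic matrix.

The tools are all known. The lower bound on the acceptance probabilities, and the allowance of an equal error for each coordinate, are taken from \cite{Barta}. Del Moral and Doucet \cite[sections 1.5 and 2.2]{DD} treat each coordinate of an interacting sampler as a Markov chain given its predecessor, and bound the contraction coefficients of its kernels. The contraction we use is Doeblin's classical argument, familiar for independence samplers from \cite{MT}. Reducing to neighboring starting states is the idea behind path coupling \cite{BD}. It is combined with conditioning on the other coordinates in, for instance, \cite[section 2.5]{HP}. Our contribution is the observation that this reduction separates Barta's theorem into $n+1$ estimates, none of which relies on another. No result from these papers is assumed in the proof.

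Section \ref{sec:Ass} recalls the assumptions, and section \ref{sec:Ex} some models that meet them. Section \ref{sec:Alg} describes the algorithm. The theorem is stated and proved in section \ref{sec:Res}, and section \ref{sec:Diag} notes what the proof says about convergence diagnostics.

\section{Assumptions}
\label{sec:Ass}

Let $\pi$ be a probability distribution on a finite set $\X$. Both depend on a dimension parameter $n$, which we leave out of the notation. The following is the assumption of \cite{Barta}.
\begin{enumerate}[label=(\Alph*)]
\item
\begin{enumerate}[label=(\arabic*)]
\item There is a transition kernel $P^{(0)}$ on $\X$, whose only stationary distribution is the uniform one, and for each $\epsilon>0$ a constant $C(\epsilon)$ independent of $n$, such that the following holds. Two $P^{(0)}$-chains with arbitrary starting states admit a Markovian coupling $(V_t,W_t)$ with
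$$
P\{V_t\neq W_t\}\le \frac{\epsilon}{n+1}\qquad\text{whenever } t\ge C(\epsilon)\,n\log n .
$$
\item For some constant $D$ independent of $n$, we have $\pi(u)\le e^{nD}\pi(z)$ for all $u,z\in\X$.
\end{enumerate}
\end{enumerate}
By (A)(2), we can write
\begin{equation}
\label{eq:model}
\pi(u)\propto\exp\{n\beta S(u)\},\qquad \beta\ge0,\quad S:\X\to[0,D].
\end{equation}
One choice is $\beta=1$ and $S(u)=n^{-1}\log(\pi(u)/\min_z\pi(z))$. We fix any representation of this form.

\section{Examples}
\label{sec:Ex}

The examples in \cite[section 3]{Barta} live on $\X=\{1,\dots,q\}^n$, with $n\ge2$. There, $P^{(0)}$ gives a uniformly chosen site a uniformly chosen value. Two chains that make the same choices differ at time $t$ with probability at most $ne^{-t/n}$, so (A)(1) holds with $C(\epsilon)=3+\log_2(1/\epsilon)$ for $\epsilon<1$. Condition (A)(2) asks that $\log\pi$ vary by at most a constant times $n$. This covers Ising, Potts and Edwards--Anderson models with bounded interactions on graphs of bounded degree. With the usual scaling, it also covers mean-field Ising and Potts models and exponential random graph models.

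\section{The algorithm}
\label{sec:Alg}

We use the algorithm of \cite[section 4]{Barta}. For $j=0,\dots,n$, let $\pi_j(u)\propto\exp\{j\beta S(u)\}$, so that $\pi_0$ is uniform and $\pi_n=\pi$. The kernel $P^{(0)}$ is the one in (A)(1). For $j\ge1$, let $P^{(j)}$ be any kernel with unique stationary distribution $\pi_j$.

Choose an interaction probability $v\in(0,1)$ and an error parameter $\epsilon>0$, and put
$$
\lambda:=ve^{-\beta D},\qquad
G_0:=\lceil C(\epsilon)\,n\log n\rceil,\qquad
G:=\left\lceil \log\Big(\frac{n+1}{\epsilon}\Big)\Big/\log\Big(\frac{1}{1-\lambda}\Big)\right\rceil .
$$
(Rounding $G_0$ up does not change which integers $t$ satisfy $t\ge G_0+nG$.) The \emph{burn-in} of coordinate $j$ lasts from time $s_j$ to time $t_j$, where
$$
t_j:=G_0+jG\quad(0\le j\le n),\qquad s_0:=0,\qquad s_j:=t_{j-1}\quad(1\le j\le n).
$$

\vspace{0.5em}
{\bf The algorithm:} The process $X_t=(X_t^{(0)},\dots,X_t^{(n)})$ takes values in $\X^{n+1}$. Coordinate $0$ is a Markov chain with kernel $P^{(0)}$. Coordinate $j\ge1$ keeps its starting value up to time $s_j$. For $t\ge s_j$, it moves from $X_t^{(j)}=u$ to $X_{t+1}^{(j)}$ as follows.
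\begin{itemize}
\item With probability $1-v$, it takes a step according to $P^{(j)}(u,\cdot)$.
\item With probability $v$, it draws a proposal $z$ from the empirical distribution $\theta_t^{(j-1)}$ of the states $X_{t_{j-1}}^{(j-1)},\dots,X_t^{(j-1)}$. It moves to $z$ with probability
\begin{equation}
\label{eq:accept}
1\wedge\frac{\pi_j(z)\,\pi_{j-1}(u)}{\pi_j(u)\,\pi_{j-1}(z)}
\;=\;1\wedge e^{\beta[S(z)-S(u)]}\;\ge\;e^{-\beta D},
\end{equation}
and otherwise remains at $u$.
\end{itemize}
Every update of every coordinate uses fresh, independent randomness. $\Box$

\begin{remark}
\label{rem:order}
An update of coordinate $j$ reads only its own current state and the states of coordinate $j-1$ \emph{from time $t_{j-1}$ on}. We are free to carry out the updates in any order in which these inputs are available, for example by completing one coordinate before starting the next. Indeed, the probability of a trajectory is the product of the probabilities of its updates, and changing the order only permutes the factors.
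\end{remark}

\section{Main result}
\label{sec:Res}

Let $\D_\mu(X_t)$ denote the law of $X_t$ when $X_0$ has law $\mu$, and write $\D_x(X_t)$ when $X_0=x$. Total variation distance is $\|p-p'\|:=\frac12\sum_u|p(u)-p'(u)|$. By the triangle inequality, $\|pL-p'L\|\le\|p-p'\|$ for every stochastic matrix $L$.

\begin{theorem}[Barta \cite{Barta}]
\label{thm:main}
Suppose that $\pi$ satisfies (A), let $\epsilon>0$, and let $(X_t)$ be the interacting tempering process with error parameter $\epsilon$. Then, for all distributions $\mu,\nu$ on $\X^{n+1}$ and all $t\ge G_0+nG$,
$$
\|\D_\mu(X_t)-\D_\nu(X_t)\|\le\epsilon .
$$
\end{theorem}

\begin{remark}
For fixed $\epsilon,v,\beta,D$, the time $G_0+nG$ is of order $n\log n$. The proof uses (A)(1) only as a bound on the distance between two $P^{(0)}$-chains at time $G_0$. It uses nothing about $P^{(1)},\dots,P^{(n)}$ except that they are transition kernels.
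\end{remark}

\vspace{0.5em}
\noindent{\bf Proof of Theorem \ref{thm:main}.}
We may assume that $\epsilon<1$ and, by averaging over $\mu\otimes\nu$, that the two starting states are deterministic. One can be turned into the other by at most $n+1$ changes of a single coordinate. By the triangle inequality, it therefore suffices to show that
\begin{equation}
\label{eq:goal}
\|\D_x(X_t)-\D_y(X_t)\|\le\frac{\epsilon}{n+1}
\qquad\text{if $x$ and $y$ differ only in coordinate $j$.}
\end{equation}

As Remark \ref{rem:order} allows, we generate the process up to time $t$ in three stages.
\begin{enumerate}[label=(\roman*)]
\item Run coordinates $0,\dots,j-1$ up to time $t$. Let $\rho(h)$ be the probability that their joint path is $h$. (For $j=0$ there is only the empty path.)
\item Run coordinate $j$ through its burn-in. With $h$ fixed, its proposal distributions are fixed, so it is a time-inhomogeneous Markov chain. Let $M_h$ be its transition matrix from time $s_j$ to time $t_j$, and let $w$ be the state reached.
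\item Continue coordinate $j$ from $w$ up to time $t$, and then run coordinates $j+1,\dots,n$. Let $N_h(w,\cdot)$ be the resulting law of $X_t$.
\end{enumerate}
No update in stages (i) and (iii) reads a state of coordinate $j$ from before time $t_j$. Hence
\begin{equation}
\label{eq:stages}
\D_x(X_t)=\sum_h\rho(h)\sum_w M_h(x^{(j)},w)\,N_h(w,\cdot),
\end{equation}
and the same formula holds for $y$, with the same $\rho$, $M_h$ and $N_h$. Subtracting the two gives
\begin{equation}
\label{eq:rows}
\|\D_x(X_t)-\D_y(X_t)\|\le\max_h\big\|M_h(x^{(j)},\cdot)-M_h(y^{(j)},\cdot)\big\| .
\end{equation}

If $j=0$, then $M_h=(P^{(0)})^{G_0}$, and (\ref{eq:goal}) follows from (A)(1) and the coupling inequality. If $j\ge1$, then $M_h$ is a product of $G$ one-step matrices. Let $K$ be one of them, and let $\theta$ be its proposal distribution. By (\ref{eq:accept}), we have $K(u,z)\ge\lambda\theta(z)$ for all $u,z$, so $K(u,\cdot)=\lambda\theta+(1-\lambda)L(u,\cdot)$ for a stochastic matrix $L$. For any two distributions $p,p'$, the term $\lambda\theta$ cancels from $pK-p'K$, which leaves
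$$
\|pK-p'K\|=(1-\lambda)\|pL-p'L\|\le(1-\lambda)\|p-p'\| .
$$
Thus the right side of (\ref{eq:rows}) is at most $(1-\lambda)^G$, and this is at most $\epsilon/(n+1)$ by the choice of $G$. $\Box$

\section{Convergence diagnostics}
\label{sec:Diag}

The proof applies without change to the whole segment $(X_{t_n},\dots,X_t)$: let $N_h(w,\cdot)$ be the law of this segment instead of the law of $X_t$. (The coupling in \cite{Barta} yields this extension as well.) Now consider a diagnostic that examines $m$ independent runs between times $t_n$ and $t$, such as that of Gelman and Rubin \cite{GR}. Replacing the starting states one run at a time, we see that the choice of these states affects the probability of passing the diagnostic by at most $m\epsilon$. Up to this error, widely dispersed starting states reveal no more than identical ones.

None of this means that $X_t^{(n)}$ is close to $\pi$ in distribution. For a target satisfying (A) on which convergence takes exponentially long, and for a fuller discussion of the consequences for diagnostics, see \cite[sections 6 and 7]{Barta}.

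\end{document}
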